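# A sharp integral test for the strong convergence of Lagrange multipliers, and the necessity of dual Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study primal-dual methods for minimizing a convex function with Lipschitz gradient subject to $Ax=b$ in Hilbert spaces. A saddle point is assumed to exist, but the range of $A$ need not be closed. Suppose that the Lagrangian gap at distance $r\le1$ from the solution is at least a multiple of $r^2/\kappa(r)$, where $\kappa\ge e$ is nonincreasing and grows at most polynomially as $r\to0$. We prove that the unregularized multipliers converge strongly on all such problems if and only if
$$\int_0^1\frac{dr}{r\log^2\kappa(r)}=+\infty .$$
Under explicit parameter conditions, this one test governs a mixed-order inertial system with implicit Hessian damping, a second-order system with Nesterov damping, the Arrow–Hurwicz flow, the method of multipliers and the Chambolle–Pock method. Thus quadratic growth suffices, while no higher-order Hölderian growth does. When the integral is finite, a single problem defeats each of these methods for an open dense set of initial data. For the mixed-order system we also prove that no nonincreasing primal Tikhonov coefficient can replace the dual one.

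## 1 Introduction

In real Hilbert spaces $\mathcal X$ and $\mathcal Y$, consider the problem
$$\min_{x\in\mathcal X}f(x)\quad\text{s.t.}\quad Ax=b. \tag{1}$$
Throughout, $f$ is convex with an $L$-Lipschitz gradient, $A:\mathcal X\to\mathcal Y$ is bounded and linear, and the Lagrangian $\mathcal L(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle$ has a saddle point $(x^*,\lambda^*)$. The Lagrange multipliers form the closed affine subspace $\Lambda=\lambda^*+\ker A^*$.

Ma, Li and Xiao [12] obtain strong convergence of a whole primal-dual trajectory to the minimum-norm saddle point by placing a Tikhonov term on both variables. It is not clear that the dual term is needed. Without it, the multiplier moves orthogonally to $\ker A^*$. If it starts at zero, its only possible limit in $\Lambda$ is therefore the multiplier of minimum norm. The only issue is whether it converges in norm, and that is the question studied here.

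### 1.1 Related works

Rockafellar [15] identified the method of multipliers with the proximal point algorithm for the dual problem, which yields weak convergence of the multipliers. Boţ and Nguyen [2] proved weak convergence for an accelerated system of the type introduced by Zeng, Lei and Chen [16]. Niederländer [13] proved strong convergence of the Arrow–Hurwicz flow when $\nabla f$ is strongly monotone and $A^*$ is bounded below. Closed-range assumptions of this kind exclude every compact operator of infinite rank.

Tikhonov regularization has been applied to the primal variable alone [10, 11, 17] and to both variables [12, 18]. The multiplier convergence results in [10, 11] are finite-dimensional, so the range of $A$ is closed there. The Hilbert-space results of [9] concern unconstrained problems.

Weak convergence without strong convergence is known for the gradient flow [1], the proximal point algorithm [7], alternating projections [8] and, recently, FISTA [6]. Duality turns the example of [7] into one for the method of multipliers, but the resulting objective does not have a Lipschitz gradient. In the positive direction, gradient flows converge strongly for even convex functions [4] and for functions that are even up to a constant factor [14]. The latter result applies to the exact dual gradient flow when $f$ is smooth and strongly convex, and it is the closest precedent we know for our positive theorem.

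We consider four methods. The first is the mixed-order system
$$\begin{cases}\ddot x+\dfrac{\alpha}{p}\dot x+\beta\big(\nabla f(y)+A^*\lambda\big)+\epsilon y=0,\qquad y=x+\Gamma\dot x,\\[2mm] \dot\lambda=p\beta\big(A(y+p\dot y)-b\big)-p\eta\lambda,\end{cases}\tag{M1}$$
for $t\ge t_0>0$. Its coefficients are always assumed to satisfy the following conditions.

- $p(t)=\theta t^q$ with $\theta>0$ and $0<q\le1$, and $\alpha>1+\lim_{t\to\infty}\dot p(t)$.
- $\Gamma(t)=\gamma_0+\gamma_1t^{-q}$, where either $\gamma_0>0$, or $\gamma_0=0\le\gamma_1$.
- $\beta>0$ is $C^1$ and nondecreasing, and $\omega:=1-2\dot p-p\dot\beta/\beta$ has bounded variation and a positive limit.
- $\epsilon\ge0$ is $C^1$ and nonincreasing, and $\eta\ge0$ is continuous.

For $\theta=1$, $q<1$ and $\eta=\epsilon$, identity (6) below shows that (M1) is exactly the system of [12]. Bounded variation of $\omega$ is not assumed in [12], but it holds for the power and logarithmic scalings used there.

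The second method is the system of [2, 16] without augmentation:
$$\ddot x+\frac\alpha p\dot x+\nabla f(x)+A^*(\lambda+p\dot\lambda)=0,\qquad \ddot\lambda+\frac\alpha p\dot\lambda=A(x+p\dot x)-b, \tag{M2}$$
where $p=\theta t$, $0<\theta<1/2$ and $\alpha>1+\theta$. The third is the Arrow–Hurwicz flow
$$\dot x=-\nabla f(x)-A^*\lambda,\qquad \dot\lambda=Ax-b. \tag{M3}$$
The fourth is the iteration
$$\begin{cases}x_{k+1}\in\operatorname{argmin}_x\Big\{\mathcal L(x,\lambda_k)+\dfrac{\rho_k}2\|Ax-b\|^2+\dfrac1{2\rho_k}\langle B(x-x_k),x-x_k\rangle\Big\},\\[2mm] \lambda_{k+1}=\lambda_k+\rho_k(Ax_{k+1}-b).\end{cases}\tag{M4}$$
Here $B$ is bounded, self-adjoint and positive semidefinite. The penalties $\rho_k>0$ satisfy $\sum_k\rho_k=\infty$ and $\rho_k=O(1+\sum_{j<k}\rho_j)$, which allows geometric growth. The choice $B=0$ gives the method of multipliers, and $B=\mathrm{Id}$ its proximal version [15]. A constant $\rho$ and $B=\rho(s^{-1}\mathrm{Id}-\rho A^*A)$ with $s\rho\|A\|^2\le1$ give the Chambolle–Pock method [5].

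By the *unregularized methods* we mean (M1) with $\epsilon=\eta=0$, together with (M2)–(M4).

### 1.2 Main Contributions

Let $\kappa:(0,1]\to[e,\infty)$ be nonincreasing, with $\kappa(r)=O(r^{-a})$ for some $a>0$. We consider problems for which there is $\mu>0$ such that
$$\mathcal L(x,\lambda^*)-\mathcal L(x^*,\lambda^*)\ge\mu\,\frac{\|x-x^*\|^2}{\kappa(\|x-x^*\|)}\qquad\text{for }0<\|x-x^*\|\le1. \tag{G}$$
The left side does not depend on the choice of $\lambda^*\in\Lambda$. Condition (G) makes $x^*$ unique, and a constant $\kappa$ means quadratic growth. Put
$$\chi(s)=\log\kappa(e^{-s}),\qquad \mathcal I(\kappa)=\int_0^1\frac{dr}{r\log^2\kappa(r)}=\int_0^\infty\frac{ds}{\chi(s)^2}.$$

(a) If (G) holds and $\mathcal I(\kappa)=\infty$, the multipliers of all the unregularized methods converge strongly, with no condition on the range of $A$ (Theorem 3.1).

(b) If $\mathcal I(\kappa)<\infty$, there is one problem satisfying (G) on which the multipliers of each unregularized method fail to converge strongly for an open dense set of initial data (Theorem 4.1). For example, if
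$$\kappa(r)=\exp\big((1+\log(1/r))^{\gamma}\big),\qquad 0\le\gamma\le1,$$
then strong convergence is guaranteed exactly when $\gamma\le1/2$.

(c) If the multiplier of (M1) converges strongly on every problem (1), then $\int^\infty t^q\eta(t)\,dt=\infty$, whatever the nonincreasing coefficient $\epsilon$ is. Moreover, $\eta$ must dominate $\epsilon$ in an averaged sense (Theorem 4.2). So the dual regularization in [12] cannot be removed.

Two ingredients of (b) are borrowed. The curve of successive quarter circles comes from the constructions of Baillon and Hundal [1, 8]. The Fenchel–Young action used to compare trajectories with it is that of Brezis and Ekeland [3].

### 1.3 Organization

Section 2 reduces the four methods to a common set of estimates. Section 3 proves that the integral test is sufficient. Section 4 proves that it is necessary and treats Tikhonov regularization.

## 2 Preliminary results

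The letters $c,C$ denote positive constants that may change from line to line. Written as first-order systems, (M1)–(M3) are globally Lipschitz in the state, locally uniformly in time. They therefore have unique global solutions, and the solution map between any two times is a homeomorphism.

Call a problem *normalized* if $b=0$ and $f\ge f(0)=0$. In that case we take $(x^*,\lambda^*)=(0,0)$. Any problem is normalized by translating a saddle point to the origin and replacing $f$ with the gap in (G). The unregularized methods keep their form under this change.

Write $D(y)=\langle\nabla f(y),y\rangle$. If $f\ge f(0)=0$, the conjugate $f^*$ is nonnegative. The Fenchel–Young inequality and the cocoercivity of $\nabla f$ then give
$$D(y)=f(y)+f^*(\nabla f(y)),\qquad \langle\nabla f(y),\tilde y\rangle\le D(y)+D(\tilde y),\qquad \|\nabla f(y)\|^2\le LD(y). \tag{2}$$

Call a function $J\ge0$ on $[0,\infty)$ *negligible* if $\int_0^\infty J(\tau)(1+\tau)^{-1}d\tau<\infty$.

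**Lemma 2.1.** *Suppose that the problem is normalized and satisfies (G), and that $\int_0^\infty D(y(\tau))\,d\tau\le M$. Then, with $C$ depending only on $M,\mu,\kappa$,*
$$\int_0^\infty\frac{\|y\|}{1+\tau}\,d\tau\le C,\qquad \int_0^T\|y\|\,d\tau\le C\sqrt T\,\kappa(T^{-1/2})\quad(T\ge1).$$

*Proof.* Let $0<r\le1$. If $\|y\|\ge r$, convexity and (G) give $f(y)\ge\mu r\|y\|/\kappa(r)$. Hence, for every $y$,
$$\|y\|\le r+\frac{\kappa(r)}{\mu r}f(y)\le r+\frac{\kappa(r)}{\mu r}D(y).$$
Take $r=(1+\tau)^{-1/(1+a)}$ for the first estimate and $r=T^{-1/2}$ for the second. ∎

The same inequality shows that $f$ is coercive, so the iterates of (M4) exist under (G).

For (M1) we use the Lyapunov function of [12], centered at the origin. Set $\delta=\epsilon/\beta$, $\rho=p^2\beta$, $F_t=f+\frac{\delta(t)}2\|\cdot\|^2$, and
$$\mathcal E=\rho F_t(y)+\frac12\|x+p\dot x\|^2+\frac{\alpha-1-\dot p}2\|x\|^2+\frac12\|\lambda\|^2,\qquad m=\lambda-\rho(Ay-b).$$

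**Lemma 2.2.** *Let $f\ge f(0)=0$, with $b$ arbitrary. There are $t_1,c,C$, depending only on the coefficients of (M1), such that for $t\ge t_1$ we have $c\le\omega\le1$, $\alpha-1-\dot p\ge c$, and*
$$\dot{\mathcal E}+c\,p\beta\big(D(y)+\delta\|y\|^2\big)+c\,p\|\dot x\|^2\le C|\ddot p|\,\mathcal E-p\beta\langle\lambda,b\rangle, \tag{3}$$
$$\dot m=\omega p\beta(Ay-b)-p\eta\lambda=\frac\omega p(\lambda-m)-p\eta\lambda, \tag{4}$$
$$\|m(t)\|\le\|m(t_1)\|+\Big(1+\int_{t_1}^tp\eta\Big)\sup_{[t_1,t]}\|\lambda\|. \tag{5}$$

*Proof.* The bounds on $\omega$ and $\alpha-1-\dot p$ follow from the assumptions. Since $\dot\rho=(1-\omega)p\beta$, differentiating $m$ gives (4). Variation of constants gives (5).

Put $G=\nabla F_t(y)+A^*\lambda$ and $\Gamma_1=p\dot\Gamma-(\alpha-1)\Gamma$. The primal equation reads $p\ddot x+\alpha\dot x=-p\beta G$, so
$$y+p\dot y=x+p\dot x+\Gamma_1\dot x-p\beta\Gamma G. \tag{6}$$
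The two middle terms of $\mathcal E$ have derivative
$$-p(\alpha-1-\dot p)\|\dot x\|^2-p\beta\langle G,x+p\dot x\rangle-\tfrac12\ddot p\|x\|^2.$$
The first and last terms have derivative
$$\dot\rho F_t(y)+\tfrac12\rho\dot\delta\|y\|^2-p\beta\langle\nabla F_t(y),y\rangle+p\beta\langle G,y+p\dot y\rangle-p\beta\langle\lambda,b\rangle-p\eta\|\lambda\|^2.$$
Add these expressions and use (6), $\dot\delta\le0$, $\dot\rho\ge0$ and $F_t(y)\le\langle\nabla F_t(y),y\rangle$. This gives
$$\begin{aligned}\dot{\mathcal E}\le{}&-\omega p\beta\langle\nabla F_t(y),y\rangle-p(\alpha-1-\dot p)\|\dot x\|^2+\tfrac12|\ddot p|\|x\|^2-p\beta\langle\lambda,b\rangle\\&+p\beta\Gamma_1\langle G,\dot x\rangle-p^2\beta^2\Gamma\|G\|^2 .\end{aligned}$$
For large $t$ we have $\Gamma\ge0$ and $|\Gamma_1|\le C\Gamma$. By Young's inequality, the last line is then at most $C\Gamma\|\dot x\|^2$. This is absorbed because $\Gamma/p\to0$, and (3) follows. ∎

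The next definition records what the four methods have in common. Primes denote derivatives in a new time $\tau$.

**Definition 2.1.** For a normalized problem, an *$M$-process* is a triple $(y,\nu,m)$ of locally bounded measurable functions on $[0,\infty)$, with $m$ locally absolutely continuous, such that:

- **(P1)** $m'=\omega Ay+h$ almost everywhere, for some measurable $\omega$ with values in $[0,1]$ and some $h\in L^1(0,\infty;\mathcal Y)$;
- **(P2)** $\|m(T)\|\le M$ and $\|\xi(T)\|\le M$ for all $T$, where $\xi(T)=\int_0^T(\nabla f(y)+A^*\nu)\,d\tau$;
- **(P3)** $\displaystyle\int_0^\infty\Big(D(y)+\frac{\|\nu-m\|^2}{1+\tau}\Big)d\tau\le M$.

**Lemma 2.3.** *Let the problem be normalized and satisfy (G). Consider (M2), (M3), (M4), or (M1) started at $t_1$ with*
$$\int_{t_1}^\infty p\eta<\infty,\qquad \sup_{t\ge t_1}\delta(t)\int_{t_1}^tp\beta<\infty. \tag{7}$$
*After a change of time, every trajectory gives an $M$-process, where $M$ can be chosen uniformly on bounded sets of starting states. For the unregularized methods, $h=0$. Moreover, $\|\lambda-m\|^2$ is negligible, and there is a function $\mathcal E$ with a finite limit such that*
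$$c\|\lambda\|^2\le\mathcal E\le C\|m\|^2+J,\qquad J\text{ negligible}. \tag{8}$$

*Proof.* All the bounds below are uniform on bounded sets of starting states.

**Method (M1).** Take $\tau=\int_{t_1}^tp\beta$ and $\nu=\lambda$, with $y,m,\mathcal E$ as above. By (4), property (P1) holds with $h=-\eta\lambda/\beta$, provided that $\lambda$ is bounded.

Since $\ddot p$ is integrable, (3) shows that $\mathcal E$ is bounded and has a limit, and that
$$\int_0^\infty\big(D(y)+\delta\|y\|^2\big)d\tau+\int_{t_1}^\infty p\|\dot x\|^2dt\le C. \tag{9}$$
Thus $x$, $p\dot x$, $y$ and $\lambda$ are bounded, and so is $m$ by (5). From $\dot\rho\le\dot\tau$ we also obtain
$$\rho\le C(1+\tau),\qquad \frac{d\tau}{1+\tau}\le C\,\frac{dt}{p}. \tag{10}$$

The primal equation gives the identities
$$p\beta G=-\frac d{dt}\big[p\dot x+(\alpha-\dot p)x\big]-\ddot p\,x, \tag{11}$$
$$\begin{aligned}p\beta\langle G,y\rangle={}&-\frac d{dt}\Big[p\langle x,\dot x\rangle+\frac{\alpha-\dot p}2\|x\|^2+\frac{p\Gamma}2\|\dot x\|^2\Big]\\&+\Big(p+\frac{\gamma_0\dot p}2-\alpha\Gamma\Big)\|\dot x\|^2-\frac{\ddot p}2\|x\|^2 .\end{aligned}\tag{12}$$
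Both right sides have bounded primitives. By (7) and Lemma 2.1, $\int\delta\|y\|\,d\tau\le C$. Hence (11) gives (P2).

Put $z=\lambda-m=\rho Ay$. Pair (4) with $m/\omega$ and use $\langle A^*\lambda,y\rangle\le\langle G,y\rangle$ to get
$$\frac{\|z\|^2}p\le p\beta\langle G,y\rangle-\frac1{2\omega}\frac d{dt}\|m\|^2-\frac{p\eta}\omega\langle\lambda,m\rangle .$$
The middle term on the right has a bounded primitive, by integration by parts, because $1/\omega$ has bounded variation. Therefore $\int\|z\|^2p^{-1}dt\le C$. With (9) and (10), this gives (P3).

Finally,
$$\mathcal E\le\|m\|^2+C\big(\rho F_t(y)+\|y\|^2+p^2\|\dot x\|^2+\|z\|^2\big).$$
Each term in the bracket is negligible, by (9), (10), Lemma 2.1 and (P3). This proves (8).

**Method (M2).** Put $Z=(x,\lambda)$ and
$$\mathcal E=p^2f(x)+\frac12\|Z+p\dot Z\|^2+\frac{\alpha-1-\theta}2\|Z\|^2.$$
The terms containing $A$ cancel on differentiation, so
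$$\dot{\mathcal E}\le-(1-2\theta)pD(x)-(\alpha-1-\theta)p\|\dot Z\|^2.$$
Thus $Z$ and $p\dot Z$ are bounded, and $pD(x)$ and $p\|\dot Z\|^2$ are integrable. Take
$$\tau=\int_{t_0}^tp,\qquad y=x,\qquad \nu=\lambda+p\dot\lambda,\qquad z=p^2Ax,\qquad m=\lambda+\frac{p\dot\lambda-z}{\alpha-\theta}.$$
With $\omega=(1-2\theta)/(\alpha-\theta)\in(0,1)$, the dual equation gives
$$\dot m=\omega pAx=\frac{1-2\theta}p\Big(\lambda+\frac{p\dot\lambda}{\alpha-\theta}-m\Big).$$
So (P1) holds and $m$ is bounded. Relations (10)–(12) hold with $\beta=1$, $\Gamma=0$ and $G=\nabla f(x)+A^*\nu$, and (11) gives (P2).

The vector $\nu-m$ equals $z/(\alpha-\theta)$ plus a constant multiple of $p\dot\lambda$. Hence
$$\frac1{2\omega}\frac d{dt}\|m\|^2=p\langle A^*\nu,x\rangle-\frac{\langle z,\nu-m\rangle}p\le p\langle G,x\rangle-\frac{\|z\|^2}{2(\alpha-\theta)p}+Cp\|\dot\lambda\|^2 .$$
By (12), $\int\|z\|^2p^{-1}dt\le C$. Thus $\|z\|^2$ and $p^2\|\dot Z\|^2$ are negligible, and so are $\|\nu-m\|^2$ and $\|\lambda-m\|^2$. This gives (P3). Since $p^2f(x)$ and $\|x\|^2$ are negligible too, (8) follows.

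**Method (M3).** Take $\tau=t-t_0$, $y=x$, $\nu=m=\lambda$ and $\mathcal E=\frac12(\|x\|^2+\|\lambda\|^2)$. Then $\dot{\mathcal E}=-D(x)$ and $\xi=x(t_0)-x$, so (P1)–(P3) hold. Lemma 2.1 gives (8).

**Method (M4).** The optimality condition is
$$\rho_k\big(\nabla f(x_{k+1})+A^*\lambda_{k+1}\big)=B(x_k-x_{k+1}).$$
Let $\mathcal E_k=\frac12\|\lambda_k\|^2+\frac12\langle Bx_k,x_k\rangle$. Pairing the optimality condition with $x_{k+1}$ gives
$$\mathcal E_{k+1}+\rho_kD(x_{k+1})+\tfrac12\|\lambda_{k+1}-\lambda_k\|^2\le\mathcal E_k.$$
Put $\tau_k=\sum_{j<k}\rho_j$. On $[\tau_k,\tau_{k+1})$ take $y=x_{k+1}$, $\nu=\lambda=\lambda_{k+1}$ and $\mathcal E=\mathcal E_{k+1}$, and let $m$ interpolate linearly from $\lambda_k$ to $\lambda_{k+1}$.

Then $m'=Ay$. The function $\xi$ is piecewise linear with bounded values $\xi(\tau_k)=B(x_0-x_k)$. Property (P3) follows from the energy inequality and $\rho_k\le C(1+\tau_k)$. Finally, $\mathcal E\le\|m\|^2+\|\lambda-m\|^2+C\|y\|$, which gives (8) by Lemma 2.1. ∎

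## 3 Convergence Analysis

The proof compares two facts. An average of the multiplier has square-integrable speed in logarithmic time. On the other hand, if it does not tend to zero, it must turn through nearly a right angle on every late interval $[s,s+\chi(s)]$. The integral test decides whether these facts are compatible.

For a locally integrable function $J$, write
$$\overline J(T)=\frac2{T^2}\int_0^T\tau J(\tau)\,d\tau,\qquad\text{so that}\qquad T\,\overline J{}'=2(J-\overline J).$$
For $J\ge0$, Fubini's theorem and dominated convergence give
$$\begin{aligned}J\text{ negligible}&\ \Longrightarrow\ \int_1^\infty\overline J\,\frac{dT}T<\infty\ \text{ and }\ \overline J(T)\to0,\\ J\text{ integrable}&\ \Longrightarrow\ \int_1^\infty\overline J\,dT<\infty\ \text{ and }\ T\overline J(T)\to0.\end{aligned}\tag{13}$$

**Lemma 3.1.** *Consider an $M$-process with $h=0$ for a normalized problem satisfying (G). Put $u(s)=\overline m(e^{2s})$. There is $R\ge0$ such that*
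$$\overline{\|m\|^2}(T)\to R^2,\qquad \|u(s)\|\to R,\qquad \int_0^\infty\|u'(s)\|^2ds<\infty.$$

*Proof.* Write $g=\nabla f(y)$ and $d=D(y)$. Fix $T$, and put $Y(\tau)=\int_\tau^T\omega y$ for $\tau\le T$. Then $m(T)-m(\tau)=AY(\tau)$. Since $A^*\nu=\xi'-g$, we have, with unmarked functions evaluated at $\tau$,
$$\begin{aligned}\|m(T)\|^2-\|m\|^2&=\|AY\|^2+2\langle AY,m-\nu\rangle+2\langle Y,\xi'-g\rangle\\&\ge\tfrac12\|m(T)-m\|^2-2\|m-\nu\|^2+2\langle Y,\xi'\rangle-2\langle Y,g\rangle .\end{aligned}\tag{14}$$

We average this over $[0,T]$ with weight $2\tau/T^2$. By (2),
$$\langle Y(\tau),g(\tau)\rangle\le\int_\tau^Td+(T-\tau)\,d(\tau),$$
whose average is at most $\frac32T\overline d(T)$. Since $\tau Y(\tau)$ vanishes at both endpoints, integration by parts gives
$$\Big|\frac2{T^2}\int_0^T\tau\langle Y,\xi'\rangle\,d\tau\Big|=\Big|\frac2{T^2}\int_0^T\langle Y-\tau\omega y,\xi\rangle\,d\tau\Big|\le2M\,\overline{\|y\|}(T).$$

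Let $\Phi=\overline{\|m\|^2}$, and let $S(T)$ be the weighted average of $\|m(T)-m(\tau)\|^2$. Then (14) yields
$$T\Phi'(T)\ge S(T)-4\,\overline{\|m-\nu\|^2}(T)-6T\overline d(T)-8M\,\overline{\|y\|}(T).$$
The last three terms are integrable against $dT/T$ on $[1,\infty)$, by (13), (P3) and Lemma 2.1. Since $\Phi$ is bounded, it has a limit $R^2$, and $\int_1^\infty S\,dT/T<\infty$.

Now decompose
$$S=\|m-\overline m\|^2+\big(\Phi-\|\overline m\|^2\big),$$
where both terms are nonnegative. The first gives $u'\in L^2$, because $u'(s)=4(m-\overline m)(e^{2s})$. The second is integrable and Lipschitz as a function of $\log T$, so it tends to zero. Hence $\|u(s)\|\to R$. ∎

Let $\lambda^0$ denote the initial multiplier. For (M2), put instead $\lambda^0=\lambda(t_0)+p(t_0)\dot\lambda(t_0)/(\alpha-\theta)$.

**Theorem 3.1.** *Suppose that (G) holds and $\mathcal I(\kappa)=\infty$. For each unregularized method and all initial data, the multipliers converge strongly to $\lambda^\dagger=P_\Lambda(\lambda^0)$. For (M1), in addition, $x(t)\to x^*$ strongly and*
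$$|f(y(t))-f(x^*)|+\|Ay(t)-b\|=o\Big(\frac1{t^{2q}\beta(t)}\Big).$$

*Proof.* Normalize at $(x^*,\lambda^\dagger)$ and take the process of Lemma 2.3. In each method $m(0)-\lambda^0$ lies in the closure of the range of $A$. By the choice of $\lambda^\dagger$, it follows that $m(0)\perp\ker A^*$. Let $u$ and $R$ be as in Lemma 3.1.

*Step 1: we show that*
$$\langle u(s),u(s+\chi(s))\rangle\to0. \tag{15}$$
Integration by parts gives $\|\overline{\xi'}(T)\|\le4M/T$. By (2) and (13),
$$\|A^*\overline\nu(T)\|\le\frac{4M}T+\sqrt{L\,\overline{D(y)}(T)}=o(T^{-1/2}),\qquad \|\overline\nu(T)-\overline m(T)\|\to0. \tag{16}$$

Let $\Pi_\sigma$ be the spectral projection of $AA^*$ for the interval $[0,\sigma^2]$. It satisfies
$$\|\Pi_\sigma A\|\le\sigma,\qquad \|(\mathrm{Id}-\Pi_\sigma)\lambda\|\le\frac{\|A^*\lambda\|}\sigma\quad(\lambda\in\mathcal Y),\qquad \lim_{\sigma\to0}\Pi_\sigma m(0)=0.$$
Fix $\zeta>0$ and put
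$$T=e^{2s},\qquad \widehat T=T\kappa(T^{-1/2})^2=e^{2(s+\chi(s))},\qquad \sigma=\zeta\,\widehat T^{-1/2}.$$
As $s\to\infty$, (P1) and Lemma 2.1 give
$$\|\Pi_\sigma\overline m(T)\|\le\|\Pi_\sigma m(0)\|+\sigma\int_0^T\|y\|\le o(1)+C\zeta.$$
By (16),
$$\|(\mathrm{Id}-\Pi_\sigma)\overline m(\widehat T)\|\le\|\overline m(\widehat T)-\overline\nu(\widehat T)\|+\sigma^{-1}\|A^*\overline\nu(\widehat T)\|=o(1).$$
Since $\overline m$ is bounded, $\limsup|\langle\overline m(T),\overline m(\widehat T)\rangle|\le C\zeta$, with $C$ independent of $\zeta$. This proves (15).

*Step 2: we show that $R=0$.* Suppose that $R>0$. Put $s_0=0$ and $s_{j+1}=s_j+\chi(s_j)$. Then $s_j\to\infty$ because $\chi\ge1$. By (15), $\|u(s_{j+1})-u(s_j)\|^2\to2R^2$. For large $j$, the Cauchy–Schwarz inequality and the monotonicity of $\chi$ give
$$\int_{s_j}^{s_{j+1}}\|u'\|^2ds\ge\frac{R^2}{\chi(s_j)}\ge R^2\int_{s_j}^{s_{j+1}}\frac{ds}{\chi(s)^2}.$$
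Summing over $j$ contradicts $u'\in L^2$, since $\mathcal I(\kappa)=\infty$.

*Step 3: conclusion.* By (8) and (13), $\overline{\mathcal E}(T)\to0$. Since $\mathcal E$ has a limit, that limit is zero. Hence $\lambda\to0$ in the normalized variables.

For (M1), $\mathcal E\to0$ also gives $x\to0$ and $\rho f(y)\to0$. Since $\int^\infty\omega/p=\infty$, equation (4) and $\lambda\to0$ imply $m\to0$. Thus $\rho Ay=\lambda-m\to0$. In the original variables, $f(y)-f(x^*)$ is the Lagrangian gap minus $\langle\lambda^\dagger,Ay-b\rangle$, and the rates follow. ∎

**Remark 3.1.** If $\lambda^0=0$, the limit of (M1) in Theorem 3.1 is the minimum-norm saddle point. On this class of problems, the convergence conclusion of [12] therefore holds with no regularization.

**Remark 3.2.** If the range of $A$ is closed, (16) gives $R=0$ directly, and the condition on $\mathcal I(\kappa)$ is unnecessary. The failure described next is thus an infinite-dimensional phenomenon, and we report no numerical experiments.

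## 4 Counterexamples

Here $\mathcal X=\mathcal Y=\ell^2$, with basis $(e_n)_{n\ge1}$. We first construct a problem together with a curve of unit vectors that has finite action and tends weakly to zero. We then show that a process which starts correlated with a late part of this curve stays correlated with it.

**Lemma 4.1.** *Suppose that $\mathcal I(\kappa)<\infty$. There is a normalized problem satisfying (G), with $A$ diagonal, compact and injective, that has the following property. There are times $1\le T_n\uparrow\infty$, a locally Lipschitz curve $w$ on $[T_1,\infty)$, and a function $v$ such that*
$$\|w\|=1,\qquad w(T_n)=e_n,\qquad w(\tau)\rightharpoonup0,\qquad w'=Av\ \text{ a.e.},$$
*and:*

1. $\int_{T_1}^\infty\tau\|w'\|^2d\tau<\infty$;
2. *$v$ has finite total variation and tends to zero;*
3. $\int_{T_1}^\infty\big[f(Kv)+f^*(-KAw)\big]d\tau<\infty$ *for every $K>0$.*

*Proof.* **The times.** For $s>0$, define $\widetilde\chi(s)>0$ by
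$$\widetilde\chi(s)^{-2}=\frac32\int_0^1\chi(sr)^{-2}\sqrt r\,dr=\frac3{2s^{3/2}}\int_0^s\chi(r)^{-2}\sqrt r\,dr .$$
The first expression shows that $\widetilde\chi\le\chi$, that $\widetilde\chi$ is nondecreasing, and that $\int_0^\infty\widetilde\chi^{-2}=3\mathcal I(\kappa)$. In particular, $\widetilde\chi\to\infty$. The second shows that $s^{-3/4}\widetilde\chi(s)$ is nonincreasing.

Let $\ell(s)=\widetilde\chi(s/4)/5$. Choose $s_1\ge1$ with $\ell(s_1)\ge2$, and put
$$\ell_n=\ell(s_n),\qquad s_{n+1}=s_n+\ell_n,\qquad T_n=e^{s_n}.$$
Since $\ell_n=O(s_n^{3/4})$, we have $s_{n+1}/s_n\to1$ and
$$1\le\ell_{n+1}/\ell_n\le(s_{n+1}/s_n)^{3/4}\to1.$$
Also $\ell_n/\ell_{n+1}^2\le\int_{s_n}^{s_{n+1}}\ell^{-2}$. Consequently,
$$\sum_n\frac1{\ell_n}<\infty,\qquad\text{and for large }n,\qquad \frac{T_{n+3}}{T_n}\le e^{4\ell_n},\quad \frac{\sqrt{T_{n+3}}}{T_n}\le e^{-s_n/3}. \tag{17}$$

We also need a nonincreasing summable sequence $(d_n)$ with $\ell_nd_n\to\infty$. Because $1/\ell_n$ is nonincreasing and summable, we can choose $N_j\uparrow\infty$ with $\sum_n1/\ell_{\max\{n,N_j\}}\le2^{-j}$. Then $d_n=\sum_j1/\ell_{\max\{n,N_j\}}$ has these properties.

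**The operator and the curve.** Put $Ae_n=T_{n+2}^{-1/2}e_n$. On $[T_n,T_{n+1})$, define
$$w(\tau)=\cos\phi\;e_n+\sin\phi\;e_{n+1},\qquad \phi=\frac\pi{2\ell_n}\log\frac\tau{T_n},\qquad v=A^{-1}w',$$
using right derivatives. Clearly $w\rightharpoonup0$. On this interval,
$$\|w'\|=\frac\pi{2\ell_n\tau},\qquad \|Aw\|^2\le\frac1{T_{n+2}},\qquad \|v\|\le\frac{\sqrt{T_{n+3}}}\tau,\qquad \|v'\|\le\frac{2\sqrt{T_{n+3}}}{\tau^2}. \tag{18}$$
The integral in assertion 1 equals $\frac{\pi^2}4\sum_n1/\ell_n$. The variation of $v$, including its jumps, is at most $4\sum_n\sqrt{T_{n+3}}/T_n$. Both sums are finite by (17), and $v\to0$. This proves assertions 1 and 2.

The curve satisfies
$$\langle w'(\tilde\tau),w(\tau)\rangle\ge0\qquad\text{for }\tilde\tau\le\tau. \tag{19}$$
Indeed, on a common arc this product is a positive multiple of $\sin(\phi(\tau)-\phi(\tilde\tau))$. If $\tilde\tau$ is on arc $n$ and $\tau$ is on a later arc, then only the $n$-th coordinate of $w'(\tilde\tau)$ can be negative. That coordinate of $w(\tau)$ is zero, and the others are nonnegative.

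Now let $\tilde\tau>\tau$, with $\tau$ on arc $n$ and $\tilde\tau$ on arc $j\ge n$. Since $w'\perp w$ and $\pi^2<4e$,
$$-\langle w'(\tilde\tau),w(\tau)\rangle=\langle w'(\tilde\tau),w(\tilde\tau)-w(\tau)\rangle\le\frac{\pi^2\log(\tilde\tau/\tau)}{4\ell_j\ell_n\tilde\tau}\le\frac1{\ell_j\ell_n\tau}. \tag{20}$$

**The objective.** Let $Q$ be the closed convex hull of $0$ and all the points $\ell_nd_nv(\tau)$ with $n\ge1$ and $\tau\in[T_n,T_{n+1})$. Extend $\kappa$ by $\kappa(r)=\kappa(1)$ for $r>1$, and define
$$f(x)=\frac12\operatorname{dist}(x,Q)^2+\psi(\|x\|),\qquad \psi(r)=\int_0^r\frac{r-s}{\kappa(2s)}\,ds .$$
The function $\psi'$ is nondecreasing and 1-Lipschitz, and $\psi'(0)=0$. Hence $f$ is convex with a 2-Lipschitz gradient, and $f\ge f(0)=0$. The monotonicity of $\kappa$ gives
$$\frac{r^2}{8\kappa(r)}\le\psi(r)\le\frac{r^2}{2\kappa(2r)},$$
so (G) holds with $\mu=1/8$.

**The action.** Fix $K>0$. For large $n$ and $\tau\in[T_n,T_{n+1})$, we have $Kv(\tau)\in Q$ and $2K\|v(\tau)\|\le e^{-s_n/4}$. Since $\chi(s_n/4)\ge5\ell_n$, relations (17) and (18) give
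$$\int_{T_n}^{T_{n+1}}f(Kv)\,d\tau\le K^2e^{-5\ell_n}\frac{T_{n+3}}{T_n}\le K^2e^{-\ell_n}.$$

Next, $f\ge\frac12\operatorname{dist}(\cdot,Q)^2$ implies $f^*(z)\le\frac12\|z\|^2+\sup_{x\in Q}\langle x,z\rangle$. By (19), (20) and the monotonicity of $(d_n)$,
$$\sup_{x\in Q}\langle x,-Aw(\tau)\rangle\le\frac{d_n}{\ell_n\tau}\qquad\text{on }[T_n,T_{n+1}).$$
Therefore
$$\int_{T_n}^{T_{n+1}}f^*(-KAw)\,d\tau\le\frac{K^2}2e^{-\ell_{n+1}}+Kd_n .$$
Both bounds are summable in $n$, which proves assertion 3. ∎

**Lemma 4.2.** *For the problem of Lemma 4.1 and each $M$, there are numbers $\Delta_N(M)\to0$ as $N\to\infty$ such that every $M$-process satisfies*
$$\langle m(T),w(T_N+T)\rangle\ge\langle m(0),e_N\rangle-\Delta_N(M)-\int_0^\infty\|h\|\,d\tau\qquad(T\ge0). \tag{21}$$

*Proof.* Put $W(\tau)=w(T_N+\tau)$, $V(\tau)=v(T_N+\tau)$ and $g=\nabla f(y)$. Since $A=A^*$ and $A\nu=\xi'-g$,
$$\frac d{d\tau}\langle m,W\rangle=\omega\langle y,AW\rangle-\langle g,V\rangle+\langle m-\nu,W'\rangle+\langle\xi',V\rangle+\langle h,W\rangle .$$
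For every $K>0$, the Fenchel–Young inequality and (2) give
$$\omega\langle y,AW\rangle-\langle g,V\rangle\ge-\frac1K\big[D(y)+f^*(-KAW)+f(KV)\big].$$
We bound the integral of the third term by the Cauchy–Schwarz inequality and (P3), using $1+\tau\le T_N+\tau$. We bound the fourth by integration by parts and (P2), using $\xi(0)=0$ and $V\to0$. This proves (21) with
$$\begin{aligned}\Delta_N(M)={}&\inf_{K>0}\frac1K\Big(M+\int_{T_N}^\infty\big[f(Kv)+f^*(-KAw)\big]d\tau\Big)\\&+\Big(M\int_{T_N}^\infty\tau\|w'\|^2d\tau\Big)^{1/2}+2M\operatorname{Var}\big(v;[T_N,\infty)\big).\end{aligned}$$
By Lemma 4.1, $\limsup_N\Delta_N(M)\le M/K$ for every $K$. Hence $\Delta_N(M)\to0$. ∎

**Theorem 4.1.** *Suppose that $\mathcal I(\kappa)<\infty$. The problem of Lemma 4.1 satisfies (G) and has the unique saddle point $(0,0)$. For each unregularized method, there is an open dense set of initial data for which the multipliers are bounded but have no strong limit.*

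*Consequently, for each of these methods, the multipliers converge strongly for all problems satisfying (G) and all initial data if and only if $\mathcal I(\kappa)=\infty$.*

*Proof.* The saddle point is unique because $A=A^*$ is injective. Boundedness follows from Lemma 2.3.

We claim that $\lambda$ has no strong limit whenever the right side of (21) is positive for some $N$. Suppose that it had one. Since $\|\lambda-m\|^2$ is negligible, $m$ would converge strongly along some sequence of times tending to infinity. Along that sequence the left side of (21) would tend to zero, because $w\rightharpoonup0$. This contradiction proves the claim.

For $j\ge1$, let $M_j$ be a constant from Lemma 2.3 that is valid for all starting states of norm less than $j$. In each method, $m(0)$ is a continuous linear function of the starting state. Hence the set
$$U=\bigcup_{j,N}\big\{\text{states of norm}<j\text{ with }\langle m(0),e_N\rangle>\Delta_N(M_j)\big\}$$
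is open, and strong convergence fails on it.

To see that $U$ is dense, take any state and any $\zeta>0$. Adding $\zeta e_N$ to its multiplier adds $\zeta e_N$ to $m(0)$. These perturbed states lie in a fixed ball, and for them $\langle m(0),e_N\rangle\to\zeta$. They therefore belong to $U$ for large $N$.

For (M1), transport $U$ from time $t_1$ to time $t_0$ by the solution map. The last assertion follows by combining this with Theorem 3.1. ∎

**Remark 4.1.** Take $\kappa(r)=\exp((1+\log(1/r))^{3/4})$. The resulting objective satisfies $f(x)\ge c_\gamma\|x\|^{2+\gamma}$ on the unit ball for every $\gamma>0$. Thus no Hölderian growth of order greater than two ensures strong convergence of the multipliers.

We now return to the regularized system. A weak primal Tikhonov term does not disturb the preceding example. A strong one, unless it is matched by a dual term, makes the multiplier unbounded on a linear problem.

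**Theorem 4.2.** *Fix coefficients of (M1) as in Section 1.1. Suppose that $\lambda(t)$ converges strongly for every problem (1) on $\ell^2$ and all initial data. Then*
$$\int_{t_0}^\infty t^q\eta(t)\,dt=\infty\qquad\text{and}\qquad \frac{\epsilon(t)}{\beta(t)}\int_{t_0}^ts^q\beta(s)\,ds=O\Big(\int_{t_0}^ts^q\eta(s)\,ds\Big).$$
*In particular, if $\eta=0$, no nonincreasing $\epsilon$ gives strong convergence of the multiplier on all problems.*

*Proof.* Since the system can be solved backwards, we may prescribe the state at $t_1$. Put $\tau(t)=\int_{t_1}^tp\beta$ and $\Theta(t)=1+\int_{t_1}^tp\eta$.

*Step 1: we show that*
$$\delta(t)\tau(t)\le C\,\Theta(t). \tag{22}$$
Take $f=0$, $Ae_j=2^{1-j}e_j$ and $b=A\hat x$ with $\hat x\in\ell^2$. This problem has the saddle point $(\hat x,0)$. Start from the zero state at $t_1$.

For each $t$, the map $\hat x\mapsto\lambda(t)$ is bounded and linear. By hypothesis these maps are pointwise bounded. The uniform boundedness principle gives $\|\lambda(t)\|\le C\|\hat x\|$ for all $t\ge t_1$.

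Take $\hat x=e_j$ and $\sigma=2^{1-j}$. The solution stays on the line $\mathbb Re_j$, so we regard it as scalar. The constants below do not depend on $j$.

Fix $t>t_1$ and put $T=\tau(t)$. Since $\mathcal E(t_1)=0$ and $|\langle\lambda,b\rangle|\le C\sigma$, inequality (3) gives
$$\delta(t)\int_0^Ty^2d\tau\le\int_0^T\delta y^2d\tau\le C\sigma T. \tag{23}$$
By (4) and (5), there is $C_1$ such that
$$\sigma\Big|\int_0^T\omega\,(y-1)\,d\tau\Big|\le C_1\Theta(t). \tag{24}$$

Let $c_1=\inf_{[t_1,\infty)}\omega>0$ and $\sigma_0=2C_1\Theta(t)/(c_1T)$. If $\sigma_0>1$, then $T\le C\Theta(t)$, and (22) holds because $\delta$ is bounded.

Otherwise, choose $j$ with $\sigma_0\le\sigma<2\sigma_0$. Then (24) gives $\int_0^T|y|\,d\tau\ge c_1T/2$, and hence $\int_0^Ty^2d\tau\ge c_1^2T/4$. Now (23) yields $\delta(t)T\le C\sigma T\le C\Theta(t)$. This proves (22).

*Step 2: we show that $\Theta$ is unbounded.* Suppose that it is bounded. By (22), condition (7) holds, and it remains true if $t_1$ is increased. Choose $t_1$ so large that
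$$\int_{t_1}^\infty p\eta\le\frac14,\qquad \exp\Big(C\int_{t_1}^\infty|\ddot p|\Big)\le4,$$
where $C$ is the constant in (3).

Take the problem of Lemma 4.1 for $\kappa(r)=e/r$, and start from $(x,\dot x,\lambda)(t_1)=(0,0,e_N)$. Then $m(0)=e_N$ and $\mathcal E(t_1)=1/2$. By (3), $\|\lambda(t)\|\le2$ for $t\ge t_1$.

Lemma 2.3 gives an $M$-process with $M$ independent of $N$, and
$$\int_0^\infty\|h\|\,d\tau=\int_{t_1}^\infty p\eta\|\lambda\|\,dt\le\frac12.$$
The right side of (21) is therefore at least $\frac12-\Delta_N(M)$, which is positive for large $N$. By the claim in the proof of Theorem 4.1, $\lambda(t)$ has no strong limit. This contradicts the hypothesis.

Thus $\Theta(t)\to\infty$, which is the first assertion. The second now follows from (22). ∎

**Remark 4.2.** Let $\beta=t^s$, $\epsilon=t^{-p_1}$ and $\eta=t^{-p_2}$, with admissible exponents. Theorem 4.2 forces
$$p_2\le\min\{p_1,\,1+q\}.$$
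Theorem 3.2 of [12] gives strong convergence for $p_2=p_1$ under its parameter restrictions. In that range, the dual coefficient used in [12] is therefore the fastest-decaying power that works. We do not claim that the two conditions of Theorem 4.2 are sufficient in general.

## 5 Conclusion

For convex objectives with Lipschitz gradient, the growth condition (G) guarantees strong convergence of the unregularized multipliers exactly when $\int_0^1dr/(r\log^2\kappa(r))$ diverges. The threshold is the same for all four methods considered, so the inertia, implicit Hessian damping and time scaling that they allow do not move it. Without a growth condition, the mixed-order system needs a dual Tikhonov term with $\int^\infty t^q\eta=\infty$, for every nonincreasing primal regularization. A full characterization of the pairs $(\epsilon,\eta)$ that give strong convergence is not obtained here.

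## References

[1] J.-B. Baillon, Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$, *J. Funct. Anal.* 28 (1978), 369–376.

[2] R. I. Boţ, D.-K. Nguyen, Improved convergence rates and trajectory convergence for primal-dual dynamical systems with vanishing damping, *J. Differential Equations* 303 (2021), 369–406.

[3] H. Brezis, I. Ekeland, Un principe variationnel associé à certaines équations paraboliques. Le cas indépendant du temps, *C. R. Acad. Sci. Paris* 282 (1976), 971–974.

[4] R. E. Bruck, Asymptotic convergence of nonlinear contraction semigroups in Hilbert space, *J. Funct. Anal.* 18 (1975), 15–26.

[5] A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *J. Math. Imaging Vision* 40 (2011), 120–145.

[6] *FISTA converges only weakly*, arXiv:2612.10287 (2026).

[7] O. Güler, On the convergence of the proximal point algorithm for convex minimization, *SIAM J. Control Optim.* 29 (1991), 403–419.

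[8] H. S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.* 57 (2004), 35–61.

[9] H. Li, X. He, Y. Xiao, Strong convergence without an eventual ball condition: inertial Tikhonov dynamics and a proximal-gradient algorithm, arXiv:2612.10930 (2026).

[10] H. Li, Y. Xiao, Fast rates and strong convergence of Tikhonov-regularized mixed-order primal-dual dynamics for linearly constrained optimization without eventual ball conditions, arXiv:2609.06420 (2026).

[11] H. Li, Y. Xiao, X. He, K. Zhao, Convergence rates of mixed primal-dual dynamical systems with implicit Hessian damping and Tikhonov regularization, arXiv:2610.39144 (2026).

[12] Y. Ma, H. Li, Y. Xiao, Strong convergence of a slowly damped primal-dual dynamical system with general time-scaling, Tikhonov regularization and implicit Hessian damping, arXiv:2611.01538 (2026).

[13] S. K. Niederländer, On the Arrow–Hurwicz differential system for linearly constrained convex minimization, arXiv:2301.00177 (2023).

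[14] H. Okochi, A note on asymptotic strong convergence of nonlinear contraction semigroups, *Proc. Japan Acad. Ser. A* 56 (1980), 83–84.

[15] R. T. Rockafellar, Augmented Lagrangians and applications of the proximal point algorithm in convex programming, *Math. Oper. Res.* 1 (1976), 97–116.

[16] X. Zeng, J. Lei, J. Chen, Dynamical primal-dual Nesterov accelerated method and its application to network optimization, *IEEE Trans. Automat. Control* 68 (2023), 1760–1767.

[17] T. T. Zhu, R. Hu, Y. P. Fang, Tikhonov regularized second-order plus first-order primal-dual dynamical systems with asymptotically vanishing damping for linear equality constrained convex optimization problems, arXiv:2307.03612 (2023).

[18] T. T. Zhu, R. Hu, Y. P. Fang, Strong asymptotic convergence of a slowly damped inertial primal-dual dynamical system controlled by a Tikhonov regularization term, preprint (2024).
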